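\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\DV}{\Delta\mathrm{VaR}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}

\title{Sensitivity of Value at Risk to a Dependent Additional Loss:\\
A Characterization and a General Formula for Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ and $S$ be non-negative losses such that the tail of $L$ is regularly varying and the tail of $S$ is at most of the same order. For independent losses, Kato described $\VaR_\alpha(L+S)-\VaR_\alpha(L)$ as $\alpha\uparrow1$ by separate formulas that depend on the two tail indices. We allow an arbitrary joint distribution. We give a necessary and sufficient condition for the increments $\VaR_\alpha(L+tS)-\VaR_\alpha(L)$, $t>0$, to be regularly varying after local averaging over $\alpha$, and we show that they are then given by one explicit formula. The formula holds without averaging under a smoothness condition on $L$ and a weak form of stochastic monotonicity, neither of which can be omitted. For independent losses, this removes Kato's tail-ratio condition, weakens his density condition, and corrects his formula in a boundary case. We also treat tail-dependent losses and, for unequal tail indices, find three regimes under the Gaussian copula with positive correlation.
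\end{abstract}

\section{Introduction}\label{sec_intro}

Suppose that a bank with total operational loss $L$ identifies a further source of loss $S$. If capital is measured by value at risk (VaR) at confidence level $\alpha$, the additional capital is
\begin{equation}\label{diff}
\DV_\alpha^{L,S}:=\VaR_\alpha(L+S)-\VaR_\alpha(L).
\end{equation}
Operational losses are heavy-tailed and $\alpha$ is close to one, so one asks how (\ref{diff}) behaves as $\alpha\to1$.

Kato \cite{Kato} studied this question for independent $L$ and $S$ whose tails $\Fb_L$ and $\Fb_S$ are regularly varying with indices $-\beta$ and $-\gamma$. With $x=\VaR_\alpha(L)$, his main theorem states that
\begin{equation}\label{kato}
\DV_\alpha^{L,S}\sim
\begin{cases}
\E[S], & \beta+1<\gamma,\\
(k/\beta)\,x^{\beta+1-\gamma}, & \beta<\gamma\le\beta+1,\\
\{(1+k)^{1/\beta}-1\}\,x, & \beta=\gamma.
\end{cases}
\end{equation}
Two further cases follow by exchanging $L$ and $S$. The first two lines assume that $L$ has an eventually non-increasing density. The last two assume that $y^{\gamma-\beta}\Fb_S(y)/\Fb_L(y)\to k$ as $y\to\infty$. An appendix of \cite{Kato} allows weak dependence, but it requires a conditional moment of $S$ given $L$ to stay bounded. This excludes, for example, every Gaussian copula with positive correlation. General dependence is left open in \cite{Kato}, and again in the sequel \cite{Kato2} on spectral risk measures.

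In this paper the joint distribution is arbitrary. When $\Fb_S=o(\Fb_L)$, our formula reads
\begin{equation}\label{intro_formula}
\DV_\alpha^{L,S}\sim\frac{x}{\beta}\,
\E\Big[1-\Big(\frac{L}{L+S}\Big)^{\kappa}\ \Big|\ L+S>x\Big],\qquad x=\VaR_\alpha(L).
\end{equation}
Here $\kappa$ is the tail index of $L+S$ when each outcome is weighted by the share $S/(L+S)$; condition [H1] below makes this precise. We prove that [H1] is \emph{equivalent} to regular variation of all the increments $\DV_\alpha^{L,tS}$, $t>0$, after local averaging over $\alpha$, and that it implies (\ref{intro_formula}) in the averaged sense. In particular, whenever these increments are regularly varying, they must obey (\ref{intro_formula}), whatever the dependence. Under [H1] we also prove (\ref{intro_formula}) without averaging if, for instance, $L$ has a regularly varying density and $S$ is stochastically monotone in $L$.

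Several lines of work are related to ours. Higher-order tail expansions for independent summands under smoothness assumptions are due to Omey and Willekens \cite{OW} and Barbe and McCormick \cite{BM}; see \cite{DLS} for applications to VaR. Kortschak \cite{Kor} obtains second-order expansions for dependent but tail-independent risks. Yang and Zhang \cite{YZ} expand the tail and the VaR of a sum with identical margins and a smooth, symmetric, stochastically increasing copula. Chen et al.\ \cite{Chen} allow heterogeneous tails without tail equivalence. They study the first-order diversification ratio, in which a lighter-tailed summand is negligible. To our knowledge, neither a necessary and sufficient condition nor a formula such as (\ref{intro_formula}) has been given before. The necessity part of our theorem is inspired by the Cram\'er--Wold theorems for regular variation \cite{BDM,BL,HL}.

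The results have two consequences for sensitivity analysis, under the assumptions stated in Section \ref{sec_ex}.
\begin{itemize}
\item[(a)] The rule that a thin-tailed addition costs its expected loss is fragile. Under a Gaussian copula with any positive correlation, the increment diverges however large $\gamma$ is.
\item[(b)] Under tail dependence with $\gamma>\max\{1,\beta\}$, the increment is asymptotically an explicit multiple of the stand-alone capital $\VaR_\alpha(S)$.
\end{itemize}

Section \ref{sec_model} fixes the setting, and Section \ref{sec_basic} relates (\ref{diff}) to a difference of tail probabilities. Section \ref{sec_main} contains the main theorem and its corollaries. Section \ref{sec_ex} gives examples and counterexamples, and Section \ref{sec_concl} concludes. The proofs are collected in the appendix.

\section{Notation and Model Settings}\label{sec_model}

For a random variable $X$, we write $F_X(x)=P(X\le x)$, $\Fb_X=1-F_X$ and $\VaR_\alpha(X)=\inf\{x: F_X(x)\ge\alpha\}$. For an event $A$, we write $\E[X;A]=\E[X1_A]$.

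A measurable, eventually positive function $a$ belongs to $\R_\theta$ if $a(\lambda x)/a(x)\to\lambda^\theta$ as $x\to\infty$ for every $\lambda>0$. Regular variation at zero is defined in the same way. We use the following facts from \cite[Section 1.5]{BGT}. The convergence is locally uniform in $\lambda$. For each $\eta>0$ we have $a(\lambda x)\le2\lambda^{\theta+\eta}a(x)$ for $\lambda\ge1$ and large $x$ (Potter's bound). If $\theta<-1$, then $\int_x^\infty a\sim xa(x)/(-\theta-1)$ (Karamata's theorem).

Throughout the paper, $L$ and $S$ are non-negative, and
\begin{equation}\label{standing}
\Fb_L\in\R_{-\beta}\ \text{ for some }\beta>0,\qquad \Fb_S(x)=O(\Fb_L(x)),\quad x\to\infty .
\end{equation}
If $S$ has the fatter tail, the results are to be applied with $L$ and $S$ exchanged. Unless stated, we assume neither independence nor regular variation of $\Fb_S$. The total loss and the share of $S$ in it are
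\[
T=L+S,\qquad W=S/T\quad(W=0\text{ if }T=0).
\]
For an exposure $t>0$ and $p=1-\alpha$, we put
\[
q(p)=\VaR_{1-p}(L),\qquad D_t(p)=\DV_{1-p}^{L,tS},\qquad G_t(x)=P(L\le x<L+tS).
\]
Thus $G_t=\Fb_{L+tS}-\Fb_L$. By \cite[Theorem 1.5.12]{BGT}, $q$ is regularly varying at zero with index $-1/\beta$, $\Fb_L(q(p))\sim p$, and $q(\Fb_L(x))\sim x$.

\begin{defn}
Let $A\ge0$ be measurable and locally bounded, and let $a$ be regularly varying with index $\theta$ at $z_0\in\{0,\infty\}$. We write $A\approx a$ if
\[
\int_z^{\lambda z}A(y)\,dy\sim\int_z^{\lambda z}a(y)\,dy,\quad z\to z_0,\qquad\text{for every }\lambda>1 .
\]
We then say that $A$ is \emph{regularly varying on average}.
\end{defn}

Equivalently, the measures $A(zy)\,dy/a(z)$ converge vaguely to $y^\theta dy$ on $(0,\infty)$. The function $a$ is unique up to asymptotic equivalence. In particular, if $A\approx a$ and $A$ is itself regularly varying, then $A\sim a$. For $G_t$ we always take $z_0=\infty$, and for $D_t$ we take $z_0=0$.

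\section{Basic Results on Tails and Quantiles}\label{sec_basic}

We first reduce the study of $D_t$ to that of $G_t$. Put $\psi(r)=(1+r)^{1/\beta}-1$.

\begin{proposition}\label{prop_inv}
Fix $t>0$.
\begin{itemize}
\item[\rm(i)] $D_t$ is regularly varying on average if and only if $G_t$ is. If $G_t\approx g\in\R_{-\kappa}$, then $\kappa\ge\beta$, the function $h(x)=x\psi(g(x)/\Fb_L(x))$ belongs to $\R_{\beta+1-\kappa}$, and $D_t\approx h\circ q$.
\item[\rm(ii)] If $G_t\sim g\in\R_{-\kappa}$ and $\Fb_L(x)=\int_x^\infty f+o(g(x))$ for some $f\in\R_{-\beta-1}$, then $D_t\sim h\circ q$.
\end{itemize}
\end{proposition}

This is an inversion result in the spirit of Vervaat's lemma \cite{Ver}. Part (i) needs no smoothness because $G_t$ and $D_t$ are the lengths of the vertical and horizontal sections of the same region, namely the region between the graphs of $\Fb_L$ and $\Fb_{L+tS}$.

\section{Main Results}\label{sec_main}

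For a continuous function $\varphi$ on $[0,1]$, define
\[
b_\varphi(x)=\E[W\varphi(W);\,T>x],\qquad b(x)=\E[W;\,T>x].
\]
We use the following conditions.
\begin{description}
\item[{[H1]}] There is $\kappa>0$ such that $b_\varphi\in\R_{-\kappa}$ for every continuous $\varphi:[0,1]\to(0,\infty)$.
\item[{[H2]}] There is $f\in\R_{-\beta-1}$ such that $\Fb_L(x)=\int_x^\infty f(y)\,dy+o(b(x))$ as $x\to\infty$.
\item[{[H3]}] Some regular version $Q_l(s)=P(S>s\mid L=l)$ has the following property. For each $\eta>0$ there are $\eps,l_0>0$ such that
\begin{equation}\label{H3}
Q_l((1+\eta)s)\le(1+\eta)\,Q_{l'}(s),\qquad s\ge0,
\end{equation}
either for all $l,l'\ge l_0$ with $1\le l'/l\le1+\eps$, or for all $l,l'\ge l_0$ with $1\le l/l'\le1+\eps$.
\end{description}

\begin{remark}\label{rem_cond}
(i) Condition [H1] does not require $b_\varphi/b$ to converge. This is why no tail-ratio condition appears below. The quantity $b(x)/\Fb_T(x)$ is the expected risk share used in capital allocation; see \cite{MF}.

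(ii) Condition [H2] holds if $L$ has a regularly varying density near infinity. It therefore holds if $L$ has an eventually non-increasing density, by the monotone density theorem \cite[Theorem 1.7.2]{BGT}. Under [H1] with $\kappa<\beta+1$, it also holds for integer-valued $L$ such that $f(y)=P(L=\lceil y\rceil)$ is regularly varying, since the error is then $O(f(x))$. If $\Fb_L=O(b)$, it holds automatically with $f(x)=\beta\Fb_L(x)/x$.

(iii) Condition [H3] holds if $S$ is stochastically increasing, or stochastically decreasing, in $L$ for large $L$. In particular, it holds under independence.
\end{remark}

Under [H1], define
\begin{equation}\label{def_gh}
g_t(x)=\E\Big[\frac{(L+tS)^\kappa-L^\kappa}{(L+S)^\kappa};\ L+S>x\Big],\qquad
h_t(x)=x\Big\{\Big(1+\frac{g_t(x)}{\Fb_L(x)}\Big)^{1/\beta}-1\Big\}.
\end{equation}

\begin{theorem}\label{th_main}
Assume {\rm(\ref{standing})}.
\begin{itemize}
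\item[\rm(i)] The following are equivalent.
\begin{itemize}
\item[\rm(a)] $D_t$ is regularly varying on average for every $t>0$.
\item[\rm(b)] $D_t$ is regularly varying on average for $t=1$ and for every term of some sequence $t_j\to1$ with $t_j\ne1$.
\item[\rm(c)] Condition {\rm[H1]} holds.
\end{itemize}
\item[\rm(ii)] Under {\rm[H1]}, we have $\kappa\ge\beta$, $h_t\in\R_{\beta+1-\kappa}$ and $D_t\approx h_t\circ q$ for every $t>0$.
\item[\rm(iii)] Under {\rm[H1]--[H3]}, for every $t>0$,
\begin{equation}\label{main_formula}
\DV_\alpha^{L,tS}\sim h_t(\VaR_\alpha(L)),\qquad\alpha\to1 .
\end{equation}
\end{itemize}
\end{theorem}

By (i) and (ii), if every $D_t$ is regularly varying in the ordinary sense, then (\ref{main_formula}) holds with no assumption beyond (\ref{standing}). If $\Fb_S=o(\Fb_L)$, the bounds $\Fb_L(x)\le\Fb_T(x)\le\Fb_L((1-\delta)x)+\Fb_S(\delta x)$ give $\Fb_T\sim\Fb_L$. The proof of (ii) shows that $G_1\approx g_1$, so $g_1=o(\Fb_L)$, and (\ref{main_formula}) with $t=1$ becomes (\ref{intro_formula}).

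Integer values of $\kappa$ are not exceptional in (i). This contrasts with the Cram\'er--Wold problem for multivariate regular variation \cite{BDM,HL}, where the angular distribution is required to converge.

For the conditional VaR, $\CVaR_\alpha(X)=(1-\alpha)^{-1}\int_\alpha^1\VaR_u(X)\,du$, the averaging is built in, so [H2] and [H3] are not needed.

\begin{cor}\label{cor_ES}
Assume {\rm[H1]} and $\beta>1$. Then, as $\alpha\to1$,
\[
\CVaR_\alpha(L+S)-\CVaR_\alpha(L)\sim\frac{\beta}{\kappa-1}\,h_1(\VaR_\alpha(L)).
\]
\end{cor}

The next two corollaries verify [H1] and evaluate $h_1$. The first is stated in terms of the marginal expected shortfall $m(x)=\E[S\mid L>x]$.

\begin{cor}\label{cor_MES}
Let $\Fb_S\in\R_{-\gamma}$ with $\gamma>\max\{1,\beta\}$, and let $m\in\R_\theta$. Assume that $\theta>\beta+1-\gamma$ or that $P(L>x\mid S>x)\to0$. Then $\theta<\beta$, condition {\rm[H1]} holds with $\kappa=\min\{\gamma,\beta+1-\theta\}$, and
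\[
h_1(x)\sim\Big(1-\frac\theta\beta\Big)\E[S\mid L>x]+\frac{x\Fb_S(x)}{\beta\Fb_L(x)} .
\]
\end{cor}

\begin{cor}\label{cor_ind}
Let $L$ and $S$ be independent with $\Fb_S\in\R_{-\gamma}$. Then {\rm[H1]} holds with $\kappa=\min\{\gamma,\beta+1\}$, and
\begin{equation}\label{ind_formula}
h_1(x)\sim
\begin{cases}
\E[S]+\dfrac{x\Fb_S(x)}{\beta\Fb_L(x)}, & \gamma\ge\beta+1,\\[3mm]
x\Big\{\Big(1+\dfrac{\Fb_S(x)}{\Fb_L(x)}\Big)^{1/\beta}-1\Big\}, & \beta\le\gamma<\beta+1 .
\end{cases}
\end{equation}
If {\rm[H2]} holds, then $\DV_\alpha^{L,S}\sim h_1(\VaR_\alpha(L))$.
\end{cor}

\begin{remark}
For $\gamma\ne\beta+1$, Corollary \ref{cor_ind} and Remark \ref{rem_cond}(ii) contain (\ref{kato}), read with $k>0$. For $\gamma=\beta+1$, Kato's assumptions give the limit $\E[S]+k/\beta$, so the value $k/\beta$ in (\ref{kato}) is incorrect. Section \ref{sec_boundary} confirms this by an exact calculation. The mirror case $\beta=\gamma+1$ needs the same correction. For smooth tails, the two terms in (\ref{ind_formula}) are those suggested by the convolution expansions of \cite{OW,BM}. Our main contribution is Theorem \ref{th_main}, which does not rely on independence.
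\end{remark}

\section{Examples}\label{sec_ex}

\subsection{The independent case with $\gamma=\beta+1$}\label{sec_boundary}

Let $L$ and $S$ be independent with $\Fb_L(x)=(1+x)^{-1}$ and $\Fb_S(x)=(1+x)^{-2}$. Then $\beta=k=\E[S]=1$. Partial fractions give
\[
G_1(x)=\int_0^x\frac{dl}{(1+l)^2(1+x-l)^2}
=\frac{2x}{(1+x)(2+x)^2}+\frac{4\log(1+x)}{(2+x)^3}\sim\frac{2}{x^2}.
\]
For $x=\VaR_\alpha(L)$ and $y=\VaR_\alpha(L+S)$, we have $(1+x)^{-1}=(1+y)^{-1}+G_1(y)$. Hence $y\sim x$ and $y-x=(1+x)(1+y)G_1(y)\to2$. This agrees with (\ref{ind_formula}), whereas (\ref{kato}) gives $1$.

\subsection{The case of tail dependence}

Let $\Fb_S\in\R_{-\gamma}$ with $\gamma>\max\{1,\beta\}$. Suppose that
\[
\Lambda(s)=\lim_{\alpha\to1}P\big(S>s\VaR_\alpha(S)\mid L>\VaR_\alpha(L)\big)
\]
exists for every $s>0$ and is not identically zero. By Potter's bound, these probabilities are dominated by $\min\{1,Cs^{-\gamma'}\}$ with $\gamma'>1$. Hence $m(q(p))\sim\VaR_{1-p}(S)\int_0^\infty\Lambda$, a relation due to Cai et al.\ \cite{Cai}. Since $m(x)=m(q(\Fb_L(x)))$, we get $m\in\R_{\beta/\gamma}$. Moreover,
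\[
\beta/\gamma-(\beta+1-\gamma)=(\gamma-\beta)(1-1/\gamma)>0 .
\]
Corollary \ref{cor_MES} therefore applies, and its first term dominates. Under [H2] and [H3],
\begin{equation}\label{taildep}
\DV_\alpha^{L,S}\sim\Big(1-\frac1\gamma\Big)\int_0^\infty\Lambda(s)\,ds\ \VaR_\alpha(S).
\end{equation}
Without these two conditions, (\ref{taildep}) holds on average. Bivariate extreme value copulas are stochastically increasing \cite{GG}, so they satisfy [H3]. For the Gumbel copula with parameter $\vartheta>1$, we have $\Lambda(s)=1+s^{-\gamma}-(1+s^{-\gamma\vartheta})^{1/\vartheta}$.

\subsection{The case of the Gaussian copula}

Joint tail probabilities of heavy-tailed risks under the Gaussian copula are studied in \cite{Das,DF}. For the increment (\ref{diff}), the regime is decided by the largest of three numbers.

\begin{theorem}\label{th_gauss}
Let $(L,S)$ have the Gaussian copula with correlation $\rho\in(0,1)$. Suppose that $L$ has a density $f\in\R_{-\beta-1}$ near infinity and that $\Fb_S\in\R_{-\gamma}$ with $\gamma>\beta$. Put
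\[
\sigma^2=1-\rho^2,\qquad\nu=\gamma-\sigma^2,\qquad\tau=\rho\sqrt{\beta\gamma},\qquad c=\max\{\nu,\beta,\tau\}.
\]
Then {\rm[H1]--[H3]} hold with $\kappa=(\beta+\gamma-c-\tau^2/c)/\sigma^2$. With $x=\VaR_\alpha(L)$, the following hold as $\alpha\to1$.
\begin{itemize}
\item[\rm(i)] If $\nu>\max\{\beta,\tau\}$, then $\DV_\alpha^{L,S}\sim\E[S\mid L=x]$. This function of $x$ is regularly varying with index $\beta\rho^2/\nu$.
\item[\rm(ii)] If $\beta>\max\{\nu,\tau\}$, then $\DV_\alpha^{L,S}\sim x\Fb_S(x)/(\beta\Fb_L(x))$.
\item[\rm(iii)] If $\tau>\max\{\nu,\beta\}$, then, with $\mathrm B$ the beta function,
\[
\DV_\alpha^{L,S}\sim\mathrm B\Big(\frac{\tau-\beta}{\sigma^2},\frac{\tau-\nu}{\sigma^2}\Big)\,x\,P(S>x\mid L=x).
\]
\end{itemize}
If $\nu=\beta>\tau$, the increment is equivalent to the sum of the expressions in {\rm(i)} and {\rm(ii)}. Conditioning on $L=x$ refers to the Gaussian version {\rm(\ref{gaussQ})}.
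\end{theorem}

The remaining ties are covered by (\ref{main_formula}). As $\rho\downarrow0$, the boundary $\nu=\beta$ between (i) and (ii) becomes Kato's threshold $\gamma=\beta+1$. In (ii) the formula for independent losses survives. Regime (iii) has no counterpart under independence: the increment comes from outcomes in which $L$ and $S$ are of comparable size. For $\beta=1/2$ and $\gamma=2/3$, one of the pairs used in \cite{Kato}, the correlations $0.5$, $0.9$ and $0.99$ give regimes (ii), (iii) and (i), respectively.

\subsection{Conditions [H2] and [H3] cannot be omitted}

Let $L_0$ and $S_0$ be independent with tails $x^{-1}$ and $x^{-3}$ for $x\ge1$.

First take $L=\lceil L_0\rceil$ and $S=\lceil S_0\rceil$. Then [H1] and [H3] hold, and $h_1(x)\to\E[S]=1+\sum_{n\ge1}n^{-3}\in(2,3)$. The increment is an integer, so (\ref{main_formula}) fails. Here $b(x)$ has exact order $x^{-2}$ and $\Fb_L(x)=x^{-1}+O(x^{-2})$. Thus $o(b(x))$ in [H2] cannot be replaced by $O(b(x))$.

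Next take $L=L_0$ and $S=\lceil L\rceil-L$. Then $b_\varphi(x)\sim\varphi(0)x^{-2}/4$, so [H1] and [H2] hold with $\kappa=2$, and $h_1(x)\to1/2$. But the increment equals $\lceil x\rceil-x$ at $x=\VaR_\alpha(L)$, which does not converge.

\section{Concluding Remarks}\label{sec_concl}

Under (\ref{standing}), we have characterized the joint distributions for which the VaR increments are regularly varying on average, and we have shown that one formula describes all of them. The first two lines of (\ref{kato}) correspond to a weighted distribution of $W$ that concentrates at $0$ and at $1$, respectively. Under dependence, intermediate values of $W$ can also contribute.

Conditions [H2] and [H3] are sufficient for removing the averaging, and neither can be dropped, but we do not claim that they are necessary for a given pair. We have not studied rates of convergence. These may be slow near the boundaries between regimes, which matters at a fixed level such as $\alpha=0.999$.

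\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

Let $a\in\R_{-\kappa}$ with $\kappa>0$, and suppose that $b=O(a)$. On $(0,\infty)\times[0,1]$, with coordinates $(r,w)$, define
\[
\mu_x(\cdot)=\E[W;\,(T/x,W)\in\cdot\,]/a(x).
\]

\begin{lemma}\label{lem_compact}
Every sequence tending to infinity has a subsequence $(x_n)$ and a Radon measure $\mu$ such that $\int u\,d\mu_{x_n}\to\int u\,d\mu$ for every bounded, measurable, $\mu$-a.e.\ continuous $u$ that vanishes for small $r$. If {\rm[H1]} holds and $a=b$, then
\[
\mu(dr,dw)=\kappa r^{-\kappa-1}dr\,H(dw)
\]
for a probability measure $H$, and $b_\varphi(x_n)/b(x_n)\to\int\varphi\,dH$ for every continuous $\varphi$.
\end{lemma}

\begin{proof}
We have $\limsup_{x}\mu_x(r>\lambda)=\limsup_x b(\lambda x)/a(x)\le C\lambda^{-\kappa}$ for every $\lambda>0$. This gives vague relative compactness and shows that no mass escapes to $r=\infty$. The first assertion follows.

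Under [H1] with $a=b$, we get $\mu(r>\lambda)=\lambda^{-\kappa}$ at continuity points, hence for all $\lambda$. Put $H=\mu((1,\infty)\times\cdot\,)$. For positive continuous $\varphi$,
\[
\int1_{\{r>\lambda\}}\varphi(w)\,d\mu=\lim_n\frac{b_\varphi(\lambda x_n)}{b(x_n)}=\lambda^{-\kappa}\int\varphi\,dH .
\]
This identifies $\mu$.
\end{proof}

\begin{lemma}\label{lem_kernel}
For $\chi\in C_c(0,\infty)$ and $t>0$, the function
\[
K_t\chi(r,w)=r\int_0^t\chi\big(r(1-w+vw)\big)\,dv
\]
is bounded and continuous and vanishes for small $r$. Moreover,
\begin{equation}\label{kernel}
\int_0^\infty\chi(y)\frac{G_t(xy)}{a(x)}\,dy=\int K_t\chi\,d\mu_x .
\end{equation}
\end{lemma}

\begin{proof}
Continuity is clear. Let $\chi$ be supported in $[y_1,y_2]$ with $y_1>0$. Then $K_t\chi=0$ for $r<y_1/\max\{1,t\}$. For $w\le1/2$, it vanishes when $r>2y_2$, so it is bounded by $2y_2t\|\chi\|_\infty$. For all $w$,
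\[
wK_t\chi(r,w)=\int_{r(1-w)}^{r(1-w+tw)}\chi(y)\,dy ,
\]
so $|K_t\chi|\le2\|\chi\|_1$ for $w>1/2$. At $(r,w)=(T/x,W)$ the limits of integration are $L/x$ and $(L+tS)/x$. Fubini's theorem now gives (\ref{kernel}).
\end{proof}

\begin{lemma}\label{lem_two}
Let $\Fb_S\in\R_{-\gamma}$. Let $M\in\R_{-\kappa_0}$ with $\kappa_0>0$, or let $M\equiv0$ and $\kappa_0=\gamma$. Put $n=M+\Fb_S$, and suppose that
\[
\E[W;L>x]=M(x)+o(n(x)),\qquad P(L>x,\,S>x)=o(n(x)).
\]
Then {\rm[H1]} holds with $\kappa=\min\{\kappa_0,\gamma\}$, and $g_1\sim\kappa_0M+\Fb_S$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$. Since $n\in\R_{-\kappa}$, the event $\{L>\delta x,S>\delta x\}$ has probability $o(n(x))$. The rest of $\{T>x\}$ is the disjoint union of $E_0=\{T>x,S\le\delta x\}$ and $E_1=\{T>x,L\le\delta x\}$. We have $W\le\delta$ on $E_0$ and $W\ge1-\delta$ on $E_1$. Also,
\begin{gather*}
\{L>x,\,S\le\delta x\}\subset E_0\subset\{L>(1-\delta)x\},\\
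\{S>x,\,L\le\delta x\}\subset E_1\subset\{S>(1-\delta)x\}.
\end{gather*}
Hence $\E[W;E_0]-M(x)$ and $P(E_1)-\Fb_S(x)$ are both $(O(\delta)+o(1))n(x)$. Letting $x\to\infty$ and then $\delta\to0$, we obtain
\[
b_\varphi=\varphi(0)M+\varphi(1)\Fb_S+o(n)
\]
for every continuous $\varphi$. This proves [H1]. The choice $\varphi(w)=(1-(1-w)^\kappa)/w$ gives $g_1\sim\kappa M+\Fb_S$. If $\kappa\ne\kappa_0$, then $M=o(\Fb_S)$, so $\kappa$ may be replaced by $\kappa_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_inv}}

Write $X=L+tS$, $G=G_t$ and $D=D_t$. We have $\Fb_X(x)\le\Fb_L(x/2)+\Fb_S(x/(2t))=O(\Fb_L(x))$, and hence $\VaR_{1-p}(X)=O(q(p))$. Since $\psi(r)/r$ extends to a positive continuous function on $[0,\infty)$, both $\psi$ and $\psi^{-1}$ preserve asymptotic equivalence of bounded positive quantities.

(i) Take $x_n\to\infty$ and $p_n\sim\Fb_L(x_n)$, and put
\[
A_n(y)=\frac{\Fb_L(x_ny)}{p_n},\quad B_n(y)=\frac{\Fb_X(x_ny)}{p_n},\quad
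A_n^*(v)=\frac{q(p_nv)}{x_n},\quad B_n^*(v)=\frac{\VaR_{1-p_nv}(X)}{x_n}.
\]
These functions are non-increasing, and the starred ones are the generalized inverses of the others. We have $A_n(y)\to y^{-\beta}$ and $A_n^*(v)\to v^{-1/\beta}$. The region
\[
\Omega_n=\{(y,v):A_n(y)\le v<B_n(y)\}=\{(y,v):A_n^*(v)\le y<B_n^*(v)\}
\]
has vertical sections of length $G(x_ny)/p_n$ and horizontal sections of length $D(p_nv)/x_n$.

Suppose that $G\approx g\in\R_{-\kappa}$. Then $g=O(\Fb_L)$, so $\kappa\ge\beta$ and $h\in\R_{\beta+1-\kappa}$. Given $p_n\to0$, take $x_n=q(p_n)$ and pass to a subsequence along which $r_n=g(x_n)/p_n\to r\in[0,\infty)$. If $r>0$, then necessarily $\kappa=\beta$. In all cases, therefore, $B_n(y)\to(1+r)y^{-\beta}$ vaguely. By monotonicity the convergence is locally uniform, and $B_n^*(v)\to(1+r)^{1/\beta}v^{-1/\beta}$ locally uniformly.

If $r>0$, this gives $D(p_nv)/h(x_n)\to v^{-1/\beta}$ locally uniformly.

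If $r=0$, fix $0<v_1<v_2$ and a small $\eps>0$. For large $n$, the part of $\Omega_n$ with $v\in[v_1,v_2]$ contains the part with $y\in[v_2^{-1/\beta}+\eps,v_1^{-1/\beta}-\eps]$. It is contained in the part with $y\in[v_2^{-1/\beta}-\eps,v_1^{-1/\beta}+\eps]$. Comparing areas, dividing by $r_n$ and letting $\eps\to0$, we find
\[
\int_{v_1}^{v_2}\frac{D(p_nv)}{x_nr_n}\,dv\to\int_{v_2^{-1/\beta}}^{v_1^{-1/\beta}}y^{-\kappa}dy
=\frac1\beta\int_{v_1}^{v_2}v^{(\kappa-\beta-1)/\beta}dv .
\]
Here $h(x_n)\sim x_nr_n/\beta$. The two cases together show that $D\approx h\circ q$.

Conversely, suppose that $D\approx\tilde h$, and write the index of $\tilde h$ as $(\kappa-\beta-1)/\beta$. Since $\tilde h=O(q)$, we have $\kappa\ge\beta$, and
\[
g(x):=\Fb_L(x)\,\psi^{-1}\big(\tilde h(\Fb_L(x))/x\big)\in\R_{-\kappa}.
\]
Given $x_n\to\infty$, take $p_n=\Fb_L(x_n)$ and a subsequence along which $s_n=\tilde h(p_n)/x_n\to s$. As before, $B_n^*(v)\to(1+s)v^{-1/\beta}$ and $B_n(y)\to(1+s)^\beta y^{-\beta}$ locally uniformly. If $s>0$, then $\kappa=\beta$ and $G(x_ny)/g(x_n)\to y^{-\beta}$. If $s=0$, the comparison of areas with the axes exchanged gives $G(x_ny)/(p_ns_n)\to\beta y^{-\kappa}$ vaguely, and $g(x_n)\sim\beta p_ns_n$. Hence $G\approx g$.

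(ii) Put $x=q(p)$ and $y=\VaR_{1-p}(X)=\lambda x$, so that $1\le\lambda=O(1)$. We have $\Fb_L(x)\le p\le\Fb_L(x-)$ and $\Fb_X(y)\le p\le\Fb_X(y-)$. The assumptions and the local uniformity of regular variation give
\[
\int_x^\infty f+o(g(x))=p=\int_y^\infty f+(1+o(1))g(y).
\]
Therefore $\int_x^yf\sim\lambda^{-\kappa}g(x)$. On the other hand,
\[
\int_x^yf\sim xf(x)\frac{1-\lambda^{-\beta}}{\beta}\sim\Fb_L(x)(1-\lambda^{-\beta}).
\]
Thus $\lambda^\beta-1\sim\lambda^{\beta-\kappa}g(x)/\Fb_L(x)$. Either $\kappa=\beta$, or the right-hand side tends to zero and $\lambda\to1$. In both cases $\lambda^\beta-1\sim g(x)/\Fb_L(x)$. Applying $\psi$ yields $y-x\sim h(x)$. \qed

\subsection{Proof of Theorem \ref{th_main}}

\noindent\emph{Assertion {\rm(ii)} and {\rm(c)}$\Rightarrow${\rm(a)}.}
We have $g_t=b_{\varphi_t}$, where
\[
\varphi_t(w)=\frac{(1-w+tw)^\kappa-(1-w)^\kappa}{w}=\kappa\int_0^t(1-w+vw)^{\kappa-1}dv
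\]
is positive and continuous on $[0,1]$, with $\varphi_t(0)=\kappa t$. Hence $g_t\in\R_{-\kappa}$, and $g_t/b$ is bounded away from zero and infinity. Take $a=b$ and a subsequence as in Lemma \ref{lem_compact}. By Lemma \ref{lem_kernel} and the substitution $y=r(1-w+vw)$,
\[
\int\chi(y)\frac{G_t(x_ny)}{b(x_n)}dy\to\iint K_t\chi(r,w)\,\kappa r^{-\kappa-1}dr\,H(dw)
=\int\varphi_t\,dH\int\chi(y)y^{-\kappa}dy .
\]
Also $g_t(x_n)/b(x_n)\to\int\varphi_t\,dH>0$. The limit of the ratio does not depend on the subsequence, so
\begin{equation}\label{Gavg}
G_t\approx g_t .
\end{equation}
Proposition \ref{prop_inv}(i) gives (ii) and (a). The implication (a)$\Rightarrow$(b) is trivial.

\medskip
\noindent\emph{The implication {\rm(b)}$\Rightarrow${\rm(c)}.}
By Proposition \ref{prop_inv}(i), for $t\in\{1,t_1,t_2,\dots\}$ we have $G_t\approx a_t\in\R_{-\kappa_t}$ with $\kappa_t\ge\beta$. Put $a=a_1$ and $\kappa=\kappa_1$.

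\emph{Step 1: compactness.} On $\{T>2x\}$ we have
\[
\log\frac{T}{\max\{L,x\}}\ge\min\{-\log(1-W),\log2\}\ge W\log2 .
\]
By Fubini's theorem and Potter's bound, for large $x$,
\[
b(2x)\log2\le\int_x^\infty\frac{G_1(y)}{y}dy\le C\sum_{i\ge0}a(2^ix)=O(a(x)).
\]
Thus $b=O(a)$. Take any subsequence $(x_n)$ and limit $\mu$ as in Lemma \ref{lem_compact}. By (\ref{kernel}), for the above values of $t$,
\begin{equation}\label{limK}
\int K_t\chi\,d\mu=\lim_n\frac{a_t(x_n)}{a(x_n)}\Big(\int\chi(y)y^{-\kappa_t}dy+o(1)\Big).
\end{equation}
The case $t=1$ shows that $\mu\ne0$. The right-hand side of (\ref{kernel}) is bounded as $x\to\infty$, so a non-zero $\chi\ge0$ shows that $a_t=O(a)$. Hence either $\kappa_t=\kappa$ or $a_t=o(a)$.

\emph{Step 2: differentiation in $t$.} Let $\chi\in C_c^\infty(0,\infty)$ satisfy $\int\chi(y)y^{-\kappa}dy=0$, and put $\Psi(t)=\int K_t\chi\,d\mu$. By Step 1, $\Psi(t_j)=0$ for all $j$. For $t\in(1/2,2)$ and each integer $i\ge0$,
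\[
\partial_t^{\,i+1}K_t\chi(r,w)=r^{i+1}w^i\chi^{(i)}\big(r(1-w+tw)\big),
\]
and these functions are supported in a fixed compact set. So $\Psi$ is smooth near $1$. Its zeros accumulate at $1$, and therefore all its derivatives vanish there.

Put $\mu^{(i)}(dr)=\int_{[0,1]}w^i\mu(dr,dw)$. We have shown that the linear functional $\chi\mapsto\int r^{i+1}\chi^{(i)}d\mu^{(i)}$ vanishes on the kernel of $\chi\mapsto\int\chi(r)r^{-\kappa}dr$. Hence there are constants $c_i$ such that
\begin{equation}\label{ode}
\int r^{i+1}\chi^{(i)}(r)\,\mu^{(i)}(dr)=c_i\int\chi(r)r^{-\kappa}dr\qquad\text{for all }\chi\in C_c^\infty(0,\infty).
\end{equation}

\emph{Step 3: homogeneity of $\mu$.} For $i=0$, (\ref{ode}) says that $\mu^{(0)}(dr)=c_0r^{-\kappa-1}dr$, and $c_0>0$ because $\mu\ne0$. Since $0\le\mu^{(i)}\le\mu^{(0)}$, we can write $\mu^{(i)}(dr)=u_i(r)r^{-\kappa-1}dr$ with $0\le u_i\le c_0$. In the sense of distributions, (\ref{ode}) becomes
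\[
(-1)^i\big(r^{i-\kappa}u_i(r)\big)^{(i)}=c_ir^{-\kappa}.
\]
Thus $r^{i-\kappa}u_i(r)$ is a.e.\ a polynomial plus a multiple of $r^{i-\kappa}$, or of $r^{i-\kappa}\log r$ if $\kappa\in\{1,\dots,i\}$. So $u_i$ is a linear combination of $\log r$ and real powers of $r$. Such a combination is bounded on $(0,\infty)$ only if it is constant. Consequently,
\[
\int1_{\{r>\lambda\}}\varphi(w)\,d\mu=\lambda^{-\kappa}\int1_{\{r>1\}}\varphi(w)\,d\mu,\qquad\lambda>0,
\]
for every polynomial $\varphi$, and by uniform approximation for every continuous $\varphi$. If $\varphi>0$, both sides are positive. Since $\mu(r=\lambda)=0$ for every $\lambda$, we get $b_\varphi(\lambda x_n)/b_\varphi(x_n)\to\lambda^{-\kappa}$. Every sequence tending to infinity has such a subsequence, so [H1] holds.

\medskip
\noindent\emph{Assertion {\rm(iii)}.}
It is enough to treat $t=1$. Indeed, the pair $(L,tS)$ satisfies (\ref{standing}) and (a), hence [H1]. By (\ref{Gavg}), its function $g_1$ is equivalent to the function $g_t$ of $(L,S)$. Its function $b$ therefore has the same order as that of $(L,S)$, so it satisfies [H2]. It also inherits [H3].

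Write $G=G_1$ and $g=g_1$. By Proposition \ref{prop_inv}(ii), it remains to improve (\ref{Gavg}) to $G\sim g$. We do this by a one-sided Tauberian argument.

Fix $\eta\in(0,1)$, and take $\eps$ from [H3] so small that $(1+\eps)^{\kappa+1}<1+\eta$. Define $\delta$ by $(1-\delta)^{-3}=1+\eps$, and let $I_x=((1-\delta)x,x]$. In the first alternative of [H3] put $J=[(1-\delta)^{-1},(1-\delta)^{-2}]$. In the second put $J=[(1-\delta)^2,1-\delta]$. For large $x$ and $\lambda\in J$, inequality (\ref{H3}) then holds for all $l\in I_x$ and $l'\in I_{\lambda x}$. Split $G=N+R$, where
\[
N(x)=\int_{I_x}Q_l(x-l)\,F_L(dl),\qquad R(x)=P(L\le(1-\delta)x,\ T>x).
\]

We start with $R$. With $a=b$, we have
\[
R(x)/b(x)=\int w^{-1}1_{\{r>1,\ r(1-w)\le1-\delta\}}\,d\mu_x .
\]
The integrand is at most $1/\delta$, and it is a.e.\ continuous for every limit $\mu$ in Lemma \ref{lem_compact}. Integrating over $r$ in the limit gives $R=b_\varphi+o(b)$ for the continuous function
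\[
\varphi(w)=\frac1w\Big(1-\Big(\frac{1-w}{1-\delta}\Big)^\kappa\Big)^+,\qquad\varphi(0)=0 .
\]
Applying [H1] to $\varphi+1$ and to $1$, we obtain
\begin{equation}\label{Rest}
R(\lambda x)=\lambda^{-\kappa}R(x)+o(b(x))\qquad\text{uniformly in }\lambda\in J .
\end{equation}

We turn to $N$. By [H2], $P(L\in I)=\int_If+o(b(x))$ uniformly over all intervals $I\subset[x/2,2x]$. The level sets of a monotone function are intervals. Hence $\int_Iu\,dF_L=\int_Iuf+o(b(x))$ uniformly over such $I$ and over monotone $u:I\to[0,1]$. Apply this with the non-increasing function $Q^*(s)=\sup_{l\in I_x}Q_l(s)$, which satisfies $Q^*((1+\eta)s)\le(1+\eta)Q_{l'}(s)$ for $l'\in I_{\lambda x}$. We get
\begin{align*}
N(x)&\le\sup_{I_x}f\int_0^{\delta x}Q^*(s)\,ds+o(b(x)),\\
N(\lambda x)&\ge(1+\eta)^{-2}\inf_{I_{\lambda x}}f\int_0^{(1+\eta)\lambda\delta x}Q^*(s)\,ds+o(b(x)).
\end{align*}
Here $(1+\eta)\lambda\ge1$. Since $\beta\le\kappa$, we also have $\sup_{I_x}f\le(1+\eta)\inf_{I_{\lambda x}}f$ for large $x$. Together with (\ref{Rest}), this yields
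\begin{equation}\label{tauber}
G(x)\le(1+\eta)^3G(\lambda x)+o(g(x))\qquad\text{uniformly in }\lambda\in J .
\end{equation}
Averaging over $\lambda\in J$ and using (\ref{Gavg}) gives $\limsup G/g\le(1+\eta)^4$. Next apply (\ref{tauber}) at the point $xy$ with $\lambda=1/y$, and average over $\{y:1/y\in J\}$. This gives $\liminf G/g\ge(1+\eta)^{-4}$. Since $\eta$ is arbitrary, $G\sim g$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor_ES}]
The left-hand side is $p^{-1}\int_0^pD_1$. The function $h_1\circ q$ has index $(\kappa-1)/\beta-1>-1$ at zero. Summing $D_1\approx h_1\circ q$ over the intervals $[2^{-i-1}p,2^{-i}p]$ and applying Karamata's theorem, we get
\[
\int_0^pD_1\sim\int_0^ph_1\circ q\sim\frac{\beta}{\kappa-1}\,p\,h_1(q(p)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_MES}]
For $1<r<\gamma$, H\"older's inequality gives $m(x)\le\E[S^r]^{1/r}\Fb_L(x)^{-1/r}$. Hence $\theta\le\beta/r<\beta$. Put $V=m\Fb_L\in\R_{\theta-\beta}$ and $\kappa_0=\beta+1-\theta$. By Karamata's theorem,
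\[
M(x):=\E[S/L;L>x]=\frac{V(x)}{x}-\int_x^\infty\frac{V(l)}{l^2}dl\sim\frac{\beta-\theta}{\kappa_0}\cdot\frac{V(x)}{x}.
\]
Let $n=M+\Fb_S$. Either hypothesis gives $P(L>x,S>x)=o(n(x))$. Since $S/L-W=WS/L$, for $0<\delta<1<K$ we have
\[
0\le M(x)-\E[W;L>x]\le\delta M(x)+K\,P(L>x,S>\delta x)+x^{-1}\E[S;S>Kx].
\]
The middle term is $o(n(x))$, and the last is equivalent to $\gamma(\gamma-1)^{-1}K^{1-\gamma}\Fb_S(x)$. Letting $\delta\to0$ and $K\to\infty$ shows that Lemma \ref{lem_two} applies. Thus $g_1(x)\sim(\beta-\theta)V(x)/x+\Fb_S(x)$. Since $\Fb_S=o(\Fb_L)$, we have $g_1=o(\Fb_L)$, and so $h_1(x)\sim xg_1(x)/(\beta\Fb_L(x))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_ind}]
For $\gamma\ge\beta+1$, apply Corollary \ref{cor_MES} with $m\equiv\E[S]$. For $\gamma<\beta+1$, choose $r$ with $\gamma-\beta<r<\min\{1,\gamma\}$. Then
\[
\E[W;L>x]\le x^{-r}\E[S^r]\,\Fb_L(x)=o(\Fb_S(x)),
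\]
so Lemma \ref{lem_two} with $M\equiv0$ gives [H1] and $g_1\sim\Fb_S$. The last assertion follows from Theorem \ref{th_main}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{th_gauss}}

Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. We may realize $L$ and $S$ as the quantile transforms of standard normal variables $Z_1$ and $Z_2$ with correlation $\rho$. Put $z_1=\Phi^{-1}\circ F_L$ and $z_2=\Phi^{-1}\circ F_S$. For large $l$,
\begin{equation}\label{gaussQ}
Q_l(s)=\bar\Phi(\zeta(l,s)),\qquad\zeta(l,s)=\frac{z_2(s)-\rho z_1(l)}{\sigma}.
\end{equation}
This is non-decreasing in $l$, so [H3] holds. Condition [H2] is immediate.

We will show that $G=G_1\in\R_{-\kappa}$ and find its asymptotic form. The same argument applies to $(L,tS)$, so [H1] then follows from Proposition \ref{prop_inv}(i) and Theorem \ref{th_main}(i), with this $\kappa$ by (\ref{Gavg}). Since $G=o(\Fb_L)$, Proposition \ref{prop_inv}(ii) also gives
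\begin{equation}\label{Gf}
\DV_\alpha^{L,S}\sim G(x)/f(x),\qquad x=\VaR_\alpha(L).
\end{equation}
Put $j(l,s)=f(l)Q_l(s)$, and split $G=G^-+G^+$, where
\[
G^-(x)=P(L\le x/2,\ T>x),\qquad G^+(x)=\int_0^{x/2}j(x-s,s)\,ds .
\]
Let $a_1=(\tau-\beta)/\sigma^2$, $a_2=(\tau-\nu)/\sigma^2$ and
\[
\kappa_*=1-a_1-a_2=\beta+\frac{(\sqrt\gamma-\rho\sqrt\beta)^2}{\sigma^2}=\gamma+\frac{(\rho\sqrt\gamma-\sqrt\beta)^2}{\sigma^2}.
\]

\emph{Step 1: a local estimate.} From $\bar\Phi(z)\sim\Phi'(z)/z$ we get
\begin{equation}\label{zest}
z_1(x)^2\sim2\beta\log x,\qquad z_1(\lambda x)^2-z_1(x)^2\to2\beta\log\lambda
\end{equation}
locally uniformly in $\lambda$. The same holds for $z_2$ with $\gamma$ in place of $\beta$. For small $\eps$, uniformly in $l,s\in[x^{1-\eps},x]$ and $\lambda,\lambda'\in[1/2,2]$, it follows that
\begin{align*}
\sigma\zeta(l,s)/\sqrt{2\log x}&=\sqrt\gamma-\rho\sqrt\beta+O(\eps)+o(1),\\
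\sigma\{\zeta(\lambda l,\lambda's)-\zeta(l,s)\}\sqrt{2\log x}&=\sqrt\gamma\log\lambda'-\rho\sqrt\beta\log\lambda+O(\eps)+o(1).
\end{align*}
Here $\sqrt\gamma>\rho\sqrt\beta$, and $(\log\bar\Phi)'(z)\sim-z$ as $z\to\infty$. So for each $\eta>0$ there is $\eps>0$ such that, in this range and for large $x$,
\begin{equation}\label{local}
e^{-\eta}\le\frac{j(\lambda l,\lambda's)}{\lambda^{a_1-1}(\lambda')^{a_2-1}j(l,s)}\le e^{\eta}.
\end{equation}
In particular, integrating over $[x/4,x/2]$ shows that $G^-(x)$ and $G^+(x)$ are each at least a constant multiple of $xj(x,x)=x^{-\kappa_*+o(1)}$.

\emph{Step 2: if $\beta>\tau$, then $G^-\sim\Fb_S$.} Given $Z_2>z$, the ratio $Z_1/z$ tends to $\rho$ in probability as $z\to\infty$. For $\delta\in(0,1/2)$, we have $z_1(\delta x)/z_2(x/2)\to\sqrt{\beta/\gamma}>\rho$. Hence $P(L>\delta x,S>x/2)=o(\Fb_S(x))$. The claim follows by letting $\delta\to0$ in
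\[
P(S>x,\,L\le\delta x)\le G^-(x)\le\Fb_S((1-\delta)x)+P(L>\delta x,\,S>x/2).
\]

\emph{Step 3: if $\beta\le\tau$, then $G^-\in\R_{-\kappa_*}$.} Now $\rho\sqrt\gamma\ge\sqrt\beta$. Since $Z_1$ is stochastically increasing in $Z_2$, for $\eps\in(0,1)$ we have
\begin{align*}
P(L\le2x^{1-\eps},\,S>x/2)&\le\Fb_S(x/2)\,\Phi\Big(\frac{z_1(2x^{1-\eps})-\rho z_2(x/2)}{\sigma}\Big)\\
&=x^{-\gamma-(\rho\sqrt\gamma-\sqrt{\beta(1-\eps)})^2/\sigma^2+o(1)} .
\end{align*}
The limiting exponent is strictly less than $-\kappa_*$, so this is $o(G^-(x))$. Thus, for $\lambda\in[1,2]$,
\[
G^-(\lambda x)\sim\lambda\int_{x^{1-\eps}}^{x/2}j(\lambda l,\lambda(x-l))\,dl .
\]
By (\ref{local}), all limit points of $G^-(\lambda x)/G^-(x)$ lie between $e^{-\eta}\lambda^{-\kappa_*}$ and $e^{\eta}\lambda^{-\kappa_*}$. Since $\eta$ is arbitrary, the claim follows.

\emph{Step 4: if $\nu\le\tau$, then $G^+\in\R_{-\kappa_*}$.} For $s=x^{y^2}$ with $y>0$, we have $sQ_x(s)=x^{\omega(y)+o(1)}$, where
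\[
\omega(y)=y^2-\big((\sqrt\gamma\,y-\rho\sqrt\beta)^+\big)^2/\sigma^2 .
\]
The derivative of $\omega$ is $2y$ if $\sqrt\gamma\,y\le\rho\sqrt\beta$, and $2(\tau-\nu y)/\sigma^2$ otherwise. So $\omega$ is strictly increasing on $[0,1]$, with $\omega(0)=0$ and $\omega(1)=\beta+1-\kappa_*$. Using a fine finite partition in $y$ and the monotonicity of $Q_l(s)$ in both variables, we obtain
\[
\int_0^{2x^{1-\eps}}j(x-s,s)\,ds\le Cf(x)\int_0^{2x^{1-\eps}}Q_x(s)\,ds\le x^{-\beta-1+\omega(\sqrt{1-\eps})+o(1)}=o(G^+(x)).
\]
The claim now follows from (\ref{local}), exactly as in Step 3.

\emph{Step 5: if $\nu>\tau$, then $m_0(x):=\E[S\mid L=x]\in\R_{\beta\rho^2/\nu}$ and $G^+\sim fm_0$.} Write $S=U(Z_2)$, where $U$ is non-decreasing and $\log U(z)\sim z^2/(2\gamma)$ as $z\to\infty$. Then $m_0(x)=\Gamma(z_1(x))$, where
\[
\Gamma(u)=\frac{1}{\sigma\sqrt{2\pi}}\int U(z)e^{-(z-\rho u)^2/(2\sigma^2)}dz .
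\]
For each $\eta>0$, we have $U(z)\le C_\eta e^{(1+\eta)z^2/(2\gamma)}$ for all $z$, and $U(z)\ge e^{(1-\eta)z^2/(2\gamma)}$ for large $z$. Substitute $z=uy$, and note that
\[
\frac{y^2}{\gamma}-\frac{(y-\rho)^2}{\sigma^2}=\frac{\rho^2}{\nu}-\frac{\nu}{\gamma\sigma^2}(y-y_0)^2,\qquad y_0=\frac{\rho\gamma}{\nu}.
\]
Since $\nu>0$, the function $\Gamma$ is finite and smooth. Let $\pi_u(dy)$ be the probability measure proportional to the integrand. Fix $\delta>0$ and take $\eta$ small. The upper bound on $U$ for $|y-y_0|>\delta$ and the lower bound near $y_0$ show that
\begin{equation}\label{laplace}
\int_{|y-y_0|>\delta}(1+|y|)\,\pi_u(dy)\to0,\qquad u\to\infty .
\end{equation}
Therefore
\[
\frac{\Gamma'(u)}{\Gamma(u)}=\frac{\rho u}{\sigma^2}\int(y-\rho)\,\pi_u(dy)\sim\frac{\rho^2u}{\nu}.
\]
Integrating from $z_1(x)$ to $z_1(\lambda x)$ and using (\ref{zest}) gives $m_0\in\R_{\beta\rho^2/\nu}$.

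Since $\nu>\tau$, we have $z_2(\delta x)/z_1(x)\to\sqrt{\gamma/\beta}>y_0$. So (\ref{laplace}) gives, for every $\delta>0$,
\[
\int_{\delta x}^\infty Q_x(s)\,ds\le\E[S;S>\delta x\mid L=x]=o(m_0(x)).
\]
By monotonicity in $l$, for $\delta\in(0,1/2)$,
\[
\inf_{[(1-\delta)x,x]}f\int_0^{\delta x}Q_{(1-\delta)x}(s)\,ds\le G^+(x)\le m_0(x)\sup_{[(1-\delta)x,x]}f+o(f(x)m_0(x)).
\]
The integral on the left is equivalent to $m_0((1-\delta)x)$. Letting $\delta\to0$ proves $G^+\sim fm_0$.

\emph{Step 6: conclusion.} The function $\Theta(v)=(\beta+\gamma-v-\tau^2/v)/\sigma^2$ is strictly decreasing on $[\tau,\infty)$. It satisfies $\Theta(\tau)=\kappa_*$, $\Theta(\beta)=\gamma$ and, for $\nu>0$, $\Theta(\nu)=\beta+1-\beta\rho^2/\nu$. Steps 2--5 therefore say that
\[
G^-\in\R_{-\Theta(\max\{\beta,\tau\})},\qquad G^+\in\R_{-\Theta(\max\{\nu,\tau\})}.
\]
Hence $G\in\R_{-\Theta(c)}$, and $\Theta(c)=\kappa$. Assertions (i) and (ii) and the case $\nu=\beta>\tau$ follow from (\ref{Gf}), Steps 2 and 5, and $f(x)\sim\beta\Fb_L(x)/x$.

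In case (iii), $a_1$ and $a_2$ are positive. Choose $\eta<\min\{a_1,a_2\}/2$, and take $\eps$ from (\ref{local}). By Steps 3 and 4,
\[
G(x)\sim x\int_{x^{-\eps}}^{1-x^{-\eps}}j(ux,(1-u)x)\,du .
\]
Iterating (\ref{local}) bounds $j(ux,(1-u)x)/j(x,x)$ on this range by the integrable function $Cu^{a_1-1-2\eta}(1-u)^{a_2-1-2\eta}$. For fixed $u$, the ratio converges to $u^{a_1-1}(1-u)^{a_2-1}$, because (\ref{local}) is available for every $\eta$. Dominated convergence gives $G(x)\sim\mathrm B(a_1,a_2)\,xf(x)Q_x(x)$, and (\ref{Gf}) completes the proof. \qed

\end{document}
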